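# Ensemble Kalman Filters with and without Resampling: A Long-Time Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman filters estimate the state of a dynamical system by moving all particles of an ensemble with one common gain. Gaussian resampling was recently added to these filters to simplify their analysis, and it was left open whether it can also improve them. This paper shows that resampling can turn a filter with no skill into a near-optimal one. For dissipative dynamics and superlinear observations, including generic polynomial perturbations of linear ones, we prove that the standard filter stops using the data as the ensemble size and the time horizon grow. Its error is then no smaller than the variance of the signal. For a class of invertible sensors to which this result applies, we prove that the resampled filter is accurate at the level of the observation noise, uniformly in time and in the ensemble size, without inflation. For linear dynamics it asymptotically attains the Bayes risk.

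**Keywords.** Ensemble Kalman filter, resampling, nonlinear observations, filter divergence, long-time accuracy

**AMS subject classifications.** 62F15, 60G35, 62M20, 65C35

## 1. Introduction

The ensemble Kalman filter (EnKF) [10] tracks a hidden state by propagating $N$ particles and correcting them with a gain computed from their empirical covariances. It requires no derivatives and is routinely applied to nonlinear models. Al-Ghattas, Bao and Sanz-Alonso [1] studied a variant, REnKF, that redraws the particles from a fitted Gaussian before every cycle. They proved finite-horizon error bounds in the linear-Gaussian case and found that the two filters perform alike in experiments. They asked for a long-time theory of REnKF, and for dynamics or observation models on which resampling has an advantage. This paper addresses both questions.

The simplest instance of our results is the cubic sensor
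$$u^{(j)}=a\,u^{(j-1)}+\xi^{(j)},\qquad y^{(j)}=u^{(j)}+(u^{(j)})^3+\eta^{(j)},\qquad 0<|a|<1,$$
with Gaussian noises of variance $\sigma^2$. For small $\sigma$ the model is almost linear. Started from $\mathcal N(0,\sigma^2)$, REnKF has mean squared error within a factor $1+O(\sigma+1/N)$ of the Bayes risk at all times. In contrast, for every $\sigma>0$, the time-averaged error of EnKF is asymptotically at least $\sigma^2/(1-a^2)$ as $N$ and the horizon grow. This is the error of the estimator that always returns zero.

### 1.1. Resampling and Long-Time Behavior of Ensemble Filters

Resampling has been proposed as a practical remedy for non-Gaussian or collapsing ensembles [2, 16, 21], and the sensitivity of ensemble updates to outliers is documented in [16, 18]. These works do not establish long-time guarantees.

Long-time theory has concentrated on linear observations. Time-uniform approximation of the Kalman filter is proved in [6, 8], and the linear mean-field filter is studied in [12]. For nonlinear dynamics, accuracy has been shown under inflation or small observation noise [7, 14, 23]. The large-ensemble limit on a fixed horizon is treated in [17]. Closest to our setting is [5], which shows that the mean-field EnKF stays near the true filter, on a fixed horizon, for small bounded perturbations of affine models. On the negative side, [15] constructs a special model on which the ensemble blows up. The failure we describe holds for a broad class of models and does not rely on blow-up.

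Our negative result starts from a familiar effect: an explicit step along a superlinear vector field overshoots in the tails. This effect makes Euler schemes transient or divergent [13, 22]. There the step size is fixed. The gain of EnKF adapts to the ensemble and shrinks when outliers appear, so the filter could conceivably alternate between useful updates and short recoveries. The main work is to exclude this. Our positive result uses the interpretation of the Kalman update as a Gauss–Newton step [3], with an affine-invariant smoothness condition of the type used in [9].

### 1.2. Our Contributions

Theorem 3.3 shows that, with superlinear observations, large ensembles without resampling lose all skill. Either the time-averaged error is unbounded, or the gain tends to zero and the ensemble converges to the invariant law of the unobserved signal. The theorem holds in any dimension, at any positive noise levels, and for both stochastic and square-root updates. It persists, up to any tolerance, if the sensor is modified outside a large ball.

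Theorem 3.5 gives non-asymptotic, time-uniform bounds for REnKF with nonlinear observations. It covers nonlinear dynamics, which may be chaotic, and gives near-optimality for linear dynamics. Corollary 3.6 combines the two theorems on a single model. To our knowledge, this is the first proof that Gaussian resampling improves the long-time accuracy of the stochastic EnKF.

The results have two limitations. Theorem 3.3 gives no rate, and for weak nonlinearity we expect the failure to require a very large ensemble. Theorem 3.5 assumes an invertible sensor, and its constants depend on the dimension.

### 1.3. Outline

Section 2 describes the model and the algorithms. Section 3 states the main results, and Section 4 gives examples. The proofs occupy Sections 5 and 6. Section 7 concludes, and Appendix A lists the standard facts that we use.

### 1.4. Notation

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The closed ball is $\mathbb B(x,r)$, the Wasserstein-1 distance is $W_1$, and $T_\#\nu$ is the image of a measure $\nu$ under $T$. The *anomaly matrix* of vectors $z_1,\dots,z_N$ with mean $\bar z$ has columns $(z_n-\bar z)/\sqrt{N-1}$. Positive constants $c,C$ may change from line to line.

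## 2. Problem Setting and Ensemble Kalman Filters

The state $u^{(j)}\in\mathbb R^d$ and the data $y^{(j)}\in\mathbb R^k$ satisfy
$$
\begin{aligned}
&\text{(Initialization)} & u^{(0)}&\sim\mathcal N(\mu^{(0)},\Sigma^{(0)}),\\
&\text{(Dynamics)} & u^{(j)}&=\Psi(u^{(j-1)})+\xi^{(j)}, & \xi^{(j)}&\sim\mathcal N(0,\Xi),\\
&\text{(Observation)} & y^{(j)}&=h(u^{(j)})+\eta^{(j)}, & \eta^{(j)}&\sim\mathcal N(0,\Gamma).
\end{aligned}
$$
The covariances $\Sigma^{(0)},\Xi,\Gamma$ are positive definite. The initial state and all noises, including those drawn by the algorithms, are independent. We handle the nonlinear map $h$ in the usual way, which amounts to appending $h(u)$ to the state.

**Algorithm 1 (EnKF).** Draw $u_1^{(0)},\dots,u_N^{(0)}$ independently from $\mathcal N(\mu^{(0)},\Sigma^{(0)})$. For $j\ge1$:

1. *Forecast.* Set $\hat u_n=\Psi(u_n^{(j-1)})+\xi_n$ with $\xi_n\sim\mathcal N(0,\Xi)$. Let $m,X$ be the mean and anomaly matrix of the $\hat u_n$, and let $\bar h,Y$ be those of the $h(\hat u_n)$. Put $\hat C=XX^\top$.
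2. *Analysis.* With $S=YY^\top+\Gamma$, $K=XY^\top S^{-1}$ and $\eta_n\sim\mathcal N(0,\Gamma)$, set
$$u_n^{(j)}=\hat u_n+K\bigl(y^{(j)}+\eta_n-h(\hat u_n)\bigr).$$
3. *Output* the sample mean $\hat\mu^{(j)}$ and sample covariance $\hat\Sigma^{(j)}$ of the $u_n^{(j)}$.

We attach the superscript $(j)$ to quantities such as $K$ and $\hat C$ only when needed. The *square-root* implementation [4] replaces step 2 by the ensemble with mean $m+K(y^{(j)}-\bar h)$ and anomaly matrix $X(I+Y^\top\Gamma^{-1}Y)^{-1/2}$.

**Algorithm 2 (REnKF, [1]).** Set $\hat\mu^{(0)}=\mu^{(0)}$ and $\hat\Sigma^{(0)}=\Sigma^{(0)}$. For $j\ge1$, draw the $u_n^{(j-1)}$ independently from $\mathcal N(\hat\mu^{(j-1)},\hat\Sigma^{(j-1)})$, then carry out steps 1–3.

We measure performance by
$$\mathsf E_{N,J}=\frac1J\sum_{j=1}^J\mathbb E|\hat\mu^{(j)}-u^{(j)}|^2 .$$

## 3. Long-Time Behavior with and without Resampling

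### 3.1. Loss of Skill without Resampling

**Assumption 3.1 (Dissipativity and regularity).** There are $a,b,L>0$, $\rho\in(0,1)$ and $p\ge1$ such that
$$a|x|-b\le|\Psi(x)|\le\rho|x|+b,$$
$$|\Psi(x)-\Psi(z)|+|h(x)-h(z)|\le L(1+|x|+|z|)^{p-1}|x-z| .$$

**Assumption 3.2 (Superlinear sensor).** There are $\alpha\in(1,2]$ and $c_0>0$ such that, for all large $|x|$ and all unit vectors $\lambda\in\mathbb R^k$, the set
$$\{z\in\mathbb B(x,1):|\lambda^\top h(z)|\ge c_0|x|^\alpha\}$$
has Lebesgue measure at least $c_0$.

Under Assumption 3.1 the signal has a unique invariant law $\pi$ (Fact A.1). Let $\bar u$ be its mean and let
$$\mathsf V=\int|x-\bar u|^2\,\pi(dx)\ \ge\ \operatorname{Tr}\Xi .$$
This is the long-time error of the constant estimator $\bar u$. Let $\nu^{(j)}$ be the empirical measure of the analysis ensemble.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. For every $\varepsilon>0$ there is $R<\infty$ such that, for all $N,J\ge R$, both implementations of EnKF satisfy*
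$$\mathsf E_{N,J}\ge\mathsf V-\varepsilon. \tag{3.1}$$
*If moreover $\mathsf E_{N,J}\le1/\varepsilon$, then*
$$\frac1J\sum_{j=1}^J\mathbb E\bigl[\,|K^{(j)}|+W_1(\nu^{(j)},\pi)\bigr]\le\varepsilon. \tag{3.2}$$
*The same conclusions hold if $h$ is replaced, in the model and in the filter, by any measurable $\tilde h$ with $|\tilde h-h|\le1/R$ on $\mathbb B(0,R)$.*

No relation between $N$ and $J$ is required. By (3.2), the failure affects the whole ensemble and cannot be repaired by reporting a more robust statistic than the mean. The last assertion shows that it also occurs for bounded smooth sensors.

**Remark (Other gains).** The central step, Proposition 5.4, does not use the formula for $K$. The proof therefore applies to perturbed-observation updates with any non-anticipating gain shared by all particles, whether localized, fixed or learned. The only requirement is that the time-averaged second moments of the gain and of the ensemble remain bounded.

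### 3.2. Accuracy with Resampling

We now take
$$\Xi=\sigma^2\Xi_0,\qquad \Sigma^{(0)}=\sigma^2\Sigma_0,\qquad \Gamma=\gamma^2I,$$
with $\Xi_0$ and $\Sigma_0$ fixed.

**Assumption 3.4 (Invertible sensor).** We have $k=d$ and $h(u)=\delta^{-1}g(\delta u)$ with $0<\delta\le1$. The map $g$ is $C^2$, with $g(0)=0$ and $Dg(0)=I$. There are $L,p,\vartheta\ge1$ such that, for all $x,z$ and all symmetric $B$ with $0\preceq B\preceq I$,
$$|Dg(x)^{-1}|\le L,\qquad |Dg(x)|\,|Dg(x)^{-1}|\le L,\qquad |Dg(x)^{-1}D^2g(z)|\le L\,\frac{(1+|z-x|)^p}{1+|x|},$$
$$|x-Dg(x)^{-1}Bg(x)|\le\vartheta|x|. \tag{3.3}$$
The dynamics map is $\Psi(u)=Au+f(u)$, where $f$ is bounded and Lipschitz and $\vartheta|A|<1$.

No smallness is imposed on $f$, so $\Psi$ may coincide with any given Lipschitz map on any given ball.

**Theorem 3.5.** *Let Assumption 3.4 hold and consider REnKF.*

*(i) There are $N_0,C<\infty$ and $\delta_0,\kappa_0\in(0,1]$ such that, if $N\ge N_0$, $\delta\le\delta_0$ and $\sigma^2\le\gamma\le\kappa_0\sigma$, then*
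$$\sup_{j\ge1}\mathbb E|\hat\mu^{(j)}-u^{(j)}|^2\le C\gamma^2 .$$

*(ii) Suppose that $f=0$, $\mu^{(0)}=0$ and $\gamma=\kappa\sigma$ for a fixed $\kappa>0$. Let $\mu^{(j)}=\mathbb E[u^{(j)}\mid y^{(1)},\dots,y^{(j)}]$. There are $N_0,C<\infty$ such that, for all $N\ge N_0$, $\delta\le1$, $\sigma\le\min(1,\kappa)$ and $j\ge1$,*
$$\mathbb E|\hat\mu^{(j)}-u^{(j)}|^2\le\Bigl(1+C\sigma+\frac CN\Bigr)\,\mathbb E|\mu^{(j)}-u^{(j)}|^2 .$$

*The constants depend only on $d,A,f,\Xi_0,\Sigma_0,\mu^{(0)},L,p,\vartheta$ and, in (ii), on $\kappa$.*

To compare the filters on one model, consider
$$g_\epsilon(u)=\frac{1+|u|^2}{1+\epsilon|u|^2}\,u,\qquad 0\le\epsilon<1 .$$
This is a cubic sensor for $\epsilon=0$ and a bi-Lipschitz diffeomorphism for $\epsilon>0$.

**Corollary 3.6.** *Let $A$ be invertible with $|A|^2<32/33$, let $f$ be bounded and Lipschitz, and let $g=g_\epsilon$. Fix $\delta,\sigma,\gamma$ as in Theorem 3.5(i). For $\epsilon=0$ and for all sufficiently small $\epsilon>0$,*
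$$\sup_{N\ge N_0,\,J\ge1}\mathsf E^{\rm REnKF}_{N,J}\le C\gamma^2,\qquad \liminf_{N,J\to\infty}\mathsf E^{\rm EnKF}_{N,J}\ge\frac{\mathsf V}2\ge\frac{\sigma^2}{2}\operatorname{Tr}\Xi_0 .$$

The ratio of the two errors is therefore unbounded over the admissible noise levels.

## 4. Examples

### 4.1. Dynamics

The conditions on $\Psi$ in Assumption 3.1 hold for $\Psi(u)=Au+f(u)$ with $A$ invertible, $|A|<1$, and $f$ bounded and Lipschitz.

They also hold for a discretization of the Lorenz 96 system. Write that system as $\dot u=\Omega(u)u-u+F$, where $\Omega(u)$ is linear in $u$ and skew-symmetric, with $\Omega(u)_{i,i+1}=u(i-1)$. Take
$$\Psi(u)=e^{-\Delta t}e^{\Delta t\,\Omega(u)}u+\Delta t\,F .$$
The matrix exponential is orthogonal and Lipschitz in $u$, which gives the required bounds. Any fixed number of such steps may be composed.

### 4.2. Superlinear Sensors

Let $h$ be a polynomial of degree $p\ge2$ with leading homogeneous part $h_p$. Assumption 3.2 holds with $\alpha=2$ if
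$$\partial_v^2(\lambda^\top h_p)\not\equiv0\qquad\text{for all }v\ne0,\ \lambda\neq0. \tag{4.1}$$
Indeed, the part of degree $p-2$ of $z\mapsto\lambda^\top h(x+z)$ equals $\frac12\partial_x^2(\lambda^\top h_p)(z)+O(|x|)$. By compactness, its coefficient norm is at least $c|x|^2$ for large $|x|$. All norms on polynomials of degree at most $p$ are equivalent. Hence $|\lambda^\top h|$ has maximum at least $c|x|^2$ on $\mathbb B(x,1)$, and exceeds half of that maximum on a set of measure at least $c$.

Condition (4.1) holds in the following cases.

- Every polynomial of degree at least two, when $d=k=1$.
- The sensor $(1+\delta^2|u|^2)Hu$, for any $\delta>0$ and any $H$ of full row rank. Here $\partial_v^2(|u|^2w^\top u)=2\bigl(|v|^2w+2(w^\top v)v\bigr)^\top u$, which is nonzero for $v,w\ne0$.
- Almost every polynomial of degree $p\ge4$, when $k\le d$. For fixed unit vectors $v,\lambda$, failure of (4.1) imposes $\binom{d+p-3}{p-2}\ge d(d+1)/2$ independent linear conditions on $h_p$. This exceeds the dimension $d+k-2$ of the set of such pairs.

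The componentwise cubic sensor in dimension $d\ge2$ does not satisfy Assumption 3.2, and we make no claim about it.

### 4.3. Invertible Sensors

Let $g$ be a polynomial of degree $p\ge3$ with $g(0)=0$, $Dg(0)=I$ and $|Dg(x)^{-1}|\le C(1+|x|)^{1-p}$. Counting degrees gives the bounds on $g$ in Assumption 3.4, with some finite $\vartheta$. Assumption 3.2 holds too, because $|\nabla(\lambda^\top h)(x)|\ge c|x|^2$ for unit $\lambda$. So the separation is not special to the radial sensor, for which we now compute the constants.

*Proof of Corollary 3.6.* Write $g_\epsilon(u)=\varphi(|u|^2)u$. Then
$$\varphi\ge1,\qquad 0\le\varphi'(t)\le\frac{\varphi(t)}{1+t},\qquad |\varphi''(t)|\le\frac{2\varphi(t)}{(1+t)^2}.$$
Thus $Dg_\epsilon(x)$ has eigenvalue $\varphi$ on $x^\perp$ and eigenvalue $\varphi/\theta$ along $x$, for some $\theta\in[1/3,1]$. Moreover,
$$|D^2g_\epsilon(z)|\le\frac{C\varphi(|z|^2)}{1+|z|},\qquad \frac{\varphi(|z|^2)}{\varphi(|x|^2)}\le(1+|z-x|)^2 .$$
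This gives the first three bounds of Assumption 3.4 with $p=3$, uniformly in $\epsilon$.

For (3.3), let $v=x/|x|$ and $t=v^\top Bv$. Since $|Bv|^2\le t$,
$$\frac{|x-Dg_\epsilon(x)^{-1}Bg_\epsilon(x)|^2}{|x|^2}\le(1-\theta t)^2+t-t^2\le1+\frac t3-\frac{8t^2}9\le\frac{33}{32}.$$
When $d=1$ the term $t-t^2$ is absent and $\vartheta=1$, which covers the example in the introduction.

Theorem 3.5(i) now gives the first claim. The second follows from Theorem 3.3, since $g_0$ satisfies (4.1) and $g_\epsilon\to g_0$ locally uniformly. ∎

## 5. Proof of Theorem 3.3

We pass to a stationary limit of the ensemble and its gain, and then show that the limiting gain is zero. If it were nonzero with positive frequency, the past updates would have created a polynomial tail (Lemma 5.3). The future updates would then make that tail so heavy that the variance is infinite (Lemma 5.2).

Multiplying the data by $\Gamma^{-1/2}$, we may assume that $\Gamma=I$. Let $\mathcal Q=\mathcal N(0,\Xi)\otimes\mathcal N(0,I)$ for the stochastic update, and $\mathcal Q=\mathcal N(0,\Xi)\otimes\delta_0$ for the square-root update. Define
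$$T_{G,w}(x,\xi,\eta)=v+G\bigl(w+\eta-h(v)\bigr),\qquad v=\Psi(x)+\xi .$$

### 5.1. Preliminary Results

**Lemma 5.1 (Common form of the updates).** *For any observation map, both implementations satisfy $u_n^{(j)}=T_{G,w}(u_n^{(j-1)},\xi_n,\eta_n)$, with $(\xi_n,\eta_n)\sim\mathcal Q$ and with $G,w$ not depending on $n$. With $\hat e=\frac1N\sum_n|\hat u_n|^2$,*
$$\tfrac12|K|\le|G|\le|K|,\qquad |K|^2\le\operatorname{Tr}\hat C,\qquad |w|\le2|y^{(j)}|+\sqrt{2k}+\sup_{|z|^2\le2\hat e}|h(z)| .$$
*Given the forecast ensemble, the expectation of $\operatorname{Tr}\hat\Sigma^{(j)}$ is at most $\operatorname{Tr}\hat C$.*

*Proof.* For the stochastic update take $G=K$ and $w=y^{(j)}$. For the square-root update use the identity
$$(I+Y^\top Y)^{-1/2}=I-Y^\top S^{-1}(I+S^{-1/2})^{-1}Y .$$
It gives the stated form with $G=K(I+S^{-1/2})^{-1}$ and $w=y^{(j)}+S^{-1/2}(y^{(j)}-\bar h)$. Since $S\succeq I$, the bounds on $G$ follow.

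The average of $|S^{-1/2}(h(\hat u_n)-\bar h)|^2$ over $n$ is at most $k$. So there is an index $n$ for which this quantity is at most $2k$ and $|\hat u_n|^2\le2\hat e$. This gives the bound on $w$.

Finally, $KK^\top\preceq KSK^\top\preceq\hat C$, and in both implementations the conditional expectation of $\hat\Sigma^{(j)}$ is $\hat C-KSK^\top$. ∎

**Lemma 5.2 (Loss of moments).** *Suppose that $\nu$ has an infinite moment of order $q>0$. Then $(T_{G,w})_\#(\nu\otimes\mathcal Q)$ has an infinite moment of order $q$ if $G=0$, and of order $q/\alpha$ if $G\ne0$.*

*Proof.* If $G=0$, then $|T_{G,w}|\ge a|x|-b-1$ whenever $|\xi|\le1$.

If $G\neq0$, let $\lambda$ be a top right singular vector of $G$, so that $|Gh|\ge|G|\,|\lambda^\top h|$. For large $|x|$, apply Assumption 3.2 at $\Psi(x)$. With $\mathcal Q$-probability at least $c$, we have $|\xi|\le 1$, $|\eta|\le1$ and $|Gh(v)|\ge c_0|G|\,|\Psi(x)|^\alpha$. On this event $|T_{G,w}|\ge c'|x|^\alpha$, where $c'>0$ does not depend on $x$. Integrating against $\nu$ proves both claims. ∎

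### 5.2. Formation of a Polynomial Tail

The next lemma concerns deterministic sequences satisfying
$$\nu_j=(T_{G_j,w_j})_\#(\nu_{j-1}\otimes\mathcal Q). \tag{5.1}$$
We put
$$M_j=2+|G_j|+|w_j|+\int|x|^2\,\nu_{j-1}(dx).$$

**Lemma 5.3.** *Let (5.1) hold for $j\le0$, with $M_j<\infty$ and $\log M_j=o(|j|)$. Suppose that the sets $\{j<0:G_j\ne0\}$ and $\{j<0:|G_j|\ge1/i\}$, $i\in\mathbb N$, have asymptotic densities $\omega$ and $\omega_i$, and that $\lim_i\omega_i=\omega>0$. Then $\nu_{-1}$ has an infinite moment of some finite order.*

The difficulty is that a tiny nonzero gain can send the particles at a particular distance back to the origin. We therefore follow a connected set of particles, which always contains points at every smaller distance.

*Proof.* Let $p_j$ be the density of $\Psi(x)+\xi$, where $x\sim\nu_{j-1}$ and $\xi\sim\mathcal N(0,\Xi)$ are independent.

**Step 1: Choice of radii.** Set
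$$\zeta=\frac{\alpha-1}2,\qquad \alpha_1=\frac{\alpha+3}4>1,\qquad \beta=\frac\zeta{2p}<1 .$$
Choose $i$ large and then $\theta\in(0,1)$ close to one, so that
$$\omega_i\log\alpha_1+(\omega-\omega_i)\log\beta+(1-\omega)\log\theta>0 .$$
For $j<0$ define
$$\chi_j=\begin{cases}\alpha_1,&|G_j|\ge1/i,\\ \beta,&0<|G_j|<1/i,\\ \theta,&G_j=0.\end{cases}$$
Let $t_0=1$ and $t_j=(\chi_j\cdots\chi_{-1})^{-1}$. The choice of $i$ and $\theta$ gives $t_j\le Ce^{-c|j|}$.

For a large parameter $\ell$, put $R_j=e^{\ell t_j}$. Then $R_0=e^\ell$ and $R_{j+1}=R_j^{\chi_j}$. Let $-n$ be the largest index with $R_{-n}\le\sqrt\ell$. Then $n\le C\log\ell$. As $\ell\to\infty$, uniformly in $-n\le j\le0$,
$$R_j\ge\ell^{1/(2\alpha_1)},\qquad M_j=\ell^{o(1)},\qquad\text{and hence}\qquad M_j=R_j^{o(1)}. \tag{5.2}$$
Below, $\ell$ is large and the constants do not depend on $\ell$ or $j$.

By Markov's inequality, $\nu_{j-1}$ gives mass at least $1/2$ to $\mathbb B(0,\sqrt{2M_j})$. Consequently,
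$$p_j\ge e^{-C\ell}\quad\text{on }\mathbb B(0,\sqrt\ell+2),\qquad -n\le j\le0. \tag{5.3}$$

We claim that for each $-n\le j\le0$ there is a continuous path $\mathcal P_j\subset\mathbb B(0,R_j)$, running from the origin to the sphere of radius $R_j$, such that
$$p_j\ge e^{-A_j}\quad\text{within distance 2 of }\mathcal P_j, \tag{5.4}$$
where $A_{-n}=C\ell$ and $A_{j+1}=A_j+C\log R_j$.

For $j=-n$, a segment works by (5.3). Assume the claim for some $j<0$. Write $R=R_j$ and $G=G_j$. Let $\mathcal U$ be the closed 1-neighborhood of $\mathcal P_j$, and define
$$\Phi(z)=\Psi\bigl(z+G(w_j-h(z))\bigr).$$

**Step 2: Some $z\in\mathcal U$ satisfies $|\Phi(z)|\ge R_{j+1}$.** We use (5.2) in each of three cases.

- If $G=0$, the endpoint $z$ of $\mathcal P_j$ gives $|\Phi(z)|\ge aR-b\ge R^\theta$.
- If $|G|\ge R^{-\zeta}$, Assumption 3.2 provides $z$ within distance one of the endpoint with $|Gh(z)|\ge c_0R^{\alpha-\zeta}$. Since $\alpha-\zeta>\alpha_1>1$,
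$$|\Phi(z)|\ge a\bigl(c_0R^{\alpha-\zeta}-R-1-M_j^2\bigr)-b\ge R^{\alpha_1}\ge R_{j+1}.$$
This case includes every $j$ with $|G_j|\ge1/i$.
- If $0<|G|<R^{-\zeta}$, then $\chi_j=\beta$. By continuity, $\mathcal P_j$ contains a point with $|z|=R^{\zeta/p}$. There $|Gh(z)|\le C$, so
$$|\Phi(z)|\ge a\bigl(R^{\zeta/p}-C-M_j^2\bigr)-b\ge R^\beta .$$

**Step 3: The density near $\Phi(\mathcal U)$.** Fix $z\in\mathcal U$. We have $M_j\le R$, and the local Lipschitz constants of $\Psi$ and $h$ grow polynomially. So there is a radius $\varrho=R^{-C}$ such that
$$\bigl|\Psi\bigl(v+G(w_j+\eta-h(v))\bigr)-\Phi(z)\bigr|\le1\qquad\text{whenever }|v-z|\le\varrho,\ |\eta|\le\varrho .$$
By (5.4), this event has probability at least $c\,e^{-A_j}\varrho^{d+k}$ when $v\sim p_j$ and $\eta$ is drawn independently from the second factor of $\mathcal Q$. The density of $\mathcal N(0,\Xi)$ is bounded below on $\mathbb B(0,3)$. Therefore $p_{j+1}\ge e^{-A_j-C\log R}$ on $\mathbb B(\Phi(z),2)$.

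**Step 4: The next path.** Join the origin to the point from Step 2 by a path in $\mathcal U$, and apply $\Phi$ to this path. Precede the image by the segment from $0$ to $\Phi(0)$. Since $|\Phi(0)|\le CM_j^2\le\sqrt\ell$, the bound (5.3) applies near this segment. Stop the resulting path when it first reaches radius $R_{j+1}$. By (5.3) and Step 3, it satisfies (5.4) at time $j+1$. This proves the claim.

**Step 5: Conclusion.** We have $A_0\le C\ell\,(1+\sum_{j<0}t_j)\le C_1\ell$. By (5.4),
$$\int_{|z|\ge e^\ell-1}p_0(z)\,dz\ge c\,e^{-C_1\ell}\qquad\text{for all large }\ell .$$
So $p_0$ has an infinite moment of order $C_1+1$. Since $|\Psi(x)|\le\rho|x|+b$, the same holds for $\nu_{-1}$. ∎

### 5.3. Stationary Ensembles

**Proposition 5.4.** *Let $(\nu_j,G_j,w_j)_{j\in\mathbb Z}$ be a stationary random sequence satisfying (5.1). Suppose that*
$$\mathbb E\int|x|^2\,\nu_0(dx)<\infty,\qquad \mathbb E\log(1+|G_0|+|w_0|)<\infty .$$
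*Then $G_0=0$ and $\nu_0=\pi$ almost surely.*

*Proof.* Almost surely, every $\nu_j$ has a finite second moment. The Borel–Cantelli lemma gives $\log M_j=o(|j|)$.

By Birkhoff's theorem, the densities $\omega$ and $\omega_i$ exist and are the same in both time directions. They are the conditional probabilities of $\{G_0\ne0\}$ and $\{|G_0|\ge1/i\}$ given the invariant $\sigma$-field. In particular, $\omega_i\uparrow\omega$.

On the event $\{\omega>0\}$, Lemma 5.3 shows that $\nu_{-1}$ has an infinite moment of some order. On the same event, infinitely many of $G_0,G_1,\dots$ are nonzero. By Lemma 5.2, some $\nu_j$ then has an infinite moment of order less than two, which is impossible. Thus $\mathbb P(G_0\ne0)=\mathbb E\,\omega=0$.

It follows that $\nu_0=\nu_{-n}P^n$ for all $n$, where $P$ is the transition kernel of the signal. Fact A.1 and stationarity give
$$\mathbb E\|\nu_0-\pi\|_{\rm TV}\le Cr^n\Bigl(1+\mathbb E\int|x|^2\,\nu_0(dx)\Bigr),$$
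and the right-hand side tends to zero. ∎

### 5.4. Passage to the Limit

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of triples $(N,J,\tilde h)$, with $N,J\to\infty$ and $\tilde h\to h$ locally uniformly, along which one of the two conclusions fails. In either case $\mathsf E_{N,J}\le\max(\mathsf V,1/\varepsilon)$. Let $\tau$ be uniform on $\{1,\dots,J\}$ and independent of everything else.

**Tightness.** Let $\mathcal E_j=\mathbb E\int|x|^2\,\nu^{(j)}(dx)$. Lemma 5.1 and the inequality $(\rho t+b)^2\le\rho t^2+b^2/(1-\rho)$ give
$$\mathcal E_j\le\mathbb E|\hat\mu^{(j)}|^2+\mathbb E\hat e^{(j)},\qquad \mathbb E\hat e^{(j)}\le\rho\,\mathcal E_{j-1}+C .$$
The signal has bounded second moments, so $\mathbb E|\hat\mu^{(\tau)}|^2\le C$. Summing over $j$ and using Lemma 5.1 again,
$$\mathbb E\Bigl[\int|x|^2\,\nu^{(\tau)}(dx)+\hat e^{(\tau)}+|K^{(\tau)}|^2\Bigr]\le C. \tag{5.5}$$
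The bound on $w$ in Lemma 5.1, the growth bound on $h$ and Markov's inequality then yield
$$\limsup\,\mathbb P(|w^{(\tau)}|>t)\le Ct^{-2/p},\qquad t>0. \tag{5.6}$$

Let $\Pi^{(j)}$ be the empirical measure of the triples $(u_n^{(j-1)},\xi_n,\eta_n)$ used in cycle $j$. Consider
$$\bigl(\nu^{(\tau+j)},\,\Pi^{(\tau+j)},\,G^{(\tau+j)},\,w^{(\tau+j)}\bigr)_{j\in\mathbb Z},$$
with a fixed default value when $\tau+j\notin\{1,\dots,J\}$. We use the weak topology on measures and the product topology on sequences. By (5.5) and (5.6), these sequences are tight. Pass to a subsequence converging in law to $(\nu_j,\Pi_j,G_j,w_j)_{j\in\mathbb Z}$.

The limit is stationary, because the laws of $\tau$ and $\tau+1$ differ by $1/J$ in total variation. It satisfies the moment conditions of Proposition 5.4 by (5.5), (5.6) and lower semicontinuity.

**The limiting recursion.** The noises in cycle $j$ are i.i.d. and independent of the previous ensemble. So for bounded continuous $\psi$,
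$$\mathbb E\bigl|\Pi^{(j)}(\psi)-(\nu^{(j-1)}\otimes\mathcal Q)(\psi)\bigr|^2\le\frac{\|\psi\|_\infty^2}{N}.$$
Hence $\Pi_j=\nu_{j-1}\otimes\mathcal Q$ almost surely.

Next, $\nu^{(j)}$ is the image of $\Pi^{(j)}$ under the map $T_{G^{(j)},w^{(j)}}$ formed with $\tilde h$. In a Skorokhod representation, the time-shifted maps converge locally uniformly to the continuous maps $T_{G_j,w_j}$. The image measures therefore converge, and (5.1) holds.

**Conclusion.** By Proposition 5.4, $K^{(\tau)}\to0$ and $\nu^{(\tau)}\to\pi$ in probability. The second-moment bound (5.5) upgrades this to
$$\mathbb E\bigl[\,|K^{(\tau)}|+W_1(\nu^{(\tau)},\pi)\bigr]\to0,$$
so (3.2) eventually holds along the subsequence. In particular $\hat\mu^{(\tau)}\to\bar u$ in probability, while $u^{(\tau)}$ converges in law to $\pi$. Fatou's lemma gives $\liminf\mathsf E_{N,J}\ge\mathsf V$, so (3.1) eventually holds as well. This is a contradiction. ∎

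## 6. Proof of Theorem 3.5

Put $\rho=|A|$ and $\kappa=\gamma/\sigma$. In both parts of the theorem, $\sigma\le1$ and $\sigma^2\le\gamma\le C\sigma$. Let $\|\cdot\|_{q,*}$ denote the conditional $L^q$ norm given the signal, the data and the filter up to time $j-1$.

We use the following convention. The letter $Z$ denotes a nonnegative random variable such that, for each $q\ge2$, the norm $\|Z\|_q$ is bounded uniformly in $j,N,\delta,\sigma,\gamma$, provided that $N$ is large enough and, in part (i), $\delta$ and $\kappa$ are small enough. These thresholds may depend on $q$, and $Z$ may change from line to line.

This class of variables is closed under sums, products, positive powers and averages over the particles. It is also preserved by recursions $Z_j'\le\rho'Z'_{j-1}+Z$ with $\rho'<1$. Only finitely many values of $q$ are needed in the end.

### 6.1. Preliminary Results

Let $D=Dh(m)$ and define the linearization remainder
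$$r(z)=D^{-1}\bigl(h(z)-h(m)\bigr)-(z-m).$$
Taylor's formula and Assumption 3.4 give
$$|r(z)|\le L\min\Bigl(\delta,\frac1{1+|m|}\Bigr)|z-m|^2(1+|z-m|)^p. \tag{6.1}$$
Expanding at the origin instead gives
$$|h(z)-z|\le L|z|^2(1+|z|)^p,\qquad |Dh(z)-I|\le L|z|(1+|z|)^p. \tag{6.2}$$
Let $\bar r$ and $E$ be the mean and anomaly matrix of the $r(\hat u_n)$. Then
$$\bar h=h(m)+D\bar r,\qquad Y=D(X+E).$$

**Lemma 6.1 (Lower bound on the spread).** *The variable $\Lambda=\sigma^2|\hat C^{-1}|$ satisfies $\|\Lambda\|_{q,*}\le C_q$ for all sufficiently large $N$.*

*Proof.* Condition on the resampled particles. In an orthonormal basis of the zero-sum vectors of $\mathbb R^N$,
$$X=X_0+\frac{\Xi^{1/2}\mathcal G}{\sqrt{N-1}},$$
where $X_0$ is fixed and $\mathcal G$ is a $d\times(N-1)$ standard Gaussian matrix. Restrict $X$ to a subspace of $\ker X_0$ of dimension $N-1-d$. This gives $\hat C\succeq\Xi^{1/2}\mathcal W\,\Xi^{1/2}/(N-1)$, where $\mathcal W$ is standard Wishart with $N-1-d$ degrees of freedom. By Fact A.3, each diagonal entry of $\mathcal W^{-1}$ is distributed as $1/\chi^2_{N-2d}$. The claim follows. ∎

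**Lemma 6.2 (Upper bound on the spread).** *Let $s_j=(\operatorname{Tr}\hat\Sigma^{(j)})^{1/2}$. Then*
$$s_j+|X|+|\hat u_n-m|+|m-\Psi(\hat\mu^{(j-1)})|\le\sigma Z,\qquad |E|+|\bar r|\le\frac{\sigma^2Z}{1+|m|}.$$

*Proof.* Write $s=s_{j-1}$. The resampled particles are Gaussian and $\Psi$ is Lipschitz, so
$$\|\hat u_n-\Psi(\hat\mu^{(j-1)})\|_{q,*}\le C_q(s+\sigma)\qquad\text{for every }q. \tag{6.3}$$
Thus the variance controls every higher moment. This is the estimate that is unavailable without resampling.

Let $\epsilon_N=C\sqrt{q/N}$. The Frobenius norm of the resampled anomaly matrix has conditional second moment $s^2$. It is $s/\sqrt{N-1}$-Lipschitz in the underlying standard Gaussian variables. By Fact A.2,
$$\bigl\||X|_F\bigr\|_{q,*}\le(1+\epsilon_N)\rho s+\sqrt2\,\|f\|_\infty+C_q\sigma .$$
By (6.1) and (6.3),
$$\bigl\||E|_F\bigr\|_{q,*}\le C_q\,\delta\,(s+\sigma)^2(1+s)^p .$$

Given the forecast ensemble, $s_j$ has second moment
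$$\mathcal T^2=|X-KY|_F^2+\gamma^2|K|_F^2,$$
and it is $\mathcal T/\sqrt{N-1}$-Lipschitz in the standardized observation perturbations. Its conditional $L^q$ norm is therefore at most $(1+\epsilon_N)\mathcal T$. The matrix $K$ minimizes the expression defining $\mathcal T^2$. Comparing it with $0$ and with $D^{-1}$ gives
$$\mathcal T\le\min\bigl(|X|_F,\ |E|_F+\sqrt d\,L\gamma\bigr).$$
Altogether,
$$\|s_j\|_{q,*}\le\min\Bigl\{(1+\epsilon_N)^2\rho s+3\|f\|_\infty,\ \ C_q\delta(s+\sigma)^2(1+s)^p\Bigr\}+C_q\sigma .$$

Let $\rho'=(1+\rho)/2$. For large $N$, the first entry of the minimum is at most $\rho's$ whenever $s\ge C\|f\|_\infty$, which is always the case in part (ii). For the remaining values of $s$, the second entry is at most $\rho'(s+\sigma)$ if $\delta$ is small. Hence
$$\|s_j\|_q\le\rho'\|s_{j-1}\|_q+C_q\sigma .$$
Since $s_0\le C\sigma$, we obtain $s_j\le\sigma Z$. The other bounds follow from (6.3) and (6.1). ∎

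### 6.2. Mean Bound

Write $u=u^{(j)}$ and $\eta=\eta^{(j)}$, and let $\bar\eta$ be the mean of the perturbations $\eta_n$. The analysis mean is
$$\hat\mu^{(j)}=m+K\bigl(h(u)-h(m)-D\bar r+\eta+\bar\eta\bigr). \tag{6.4}$$
Below, $c_*$ denotes a deterministic constant that depends only on $A,f,\mu^{(0)},L,p,\vartheta$. It may change from line to line, and it equals zero in part (ii). The signal recursion and (6.2) give
$$|u|+|h(u)|\le c_*+\sigma Z .$$
We distinguish cases according to the event $\mathcal A=\{|E|\le\sigma/(2\sqrt\Lambda)\}$.

**On $\mathcal A$.** The matrix $U=X+E$ has full row rank, and its pseudoinverse satisfies $|U^+|\le2\sqrt\Lambda/\sigma$. Let $B=YY^\top S^{-1}$, which is symmetric with $0\preceq B\preceq I$. The columns of $Y^\top$ lie in the range of $U^\top$, so
$$Y^\top S^{-1}=U^+UY^\top S^{-1}=U^+D^{-1}B .$$
Therefore
$$K=(I-EU^+)D^{-1}B,\qquad |EU^+|\le\min\Bigl(1,\frac{\sigma Z}{1+|m|}\Bigr).$$
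We also have $|I-B|=\gamma^2|S^{-1}|\le4L^2\kappa^2\Lambda$. It follows that
$$|K|\le2L,\qquad |KD|\le2L,\qquad |I-KD|\le4L^3\kappa^2\Lambda+\sigma Z. \tag{6.5}$$
Condition (3.3) is invariant under the scaling from $g$ to $h$, so
$$|m-Kh(m)|\le\vartheta|m|+|EU^+|\,(1+\vartheta)|m|\le\vartheta|m|+\sigma Z .$$
Inserting these bounds in (6.4) gives $|\hat\mu^{(j)}|\le\vartheta|m|+c_*+\sigma Z$ on $\mathcal A$.

**Off $\mathcal A$.** Lemmas 6.1 and 6.2 force $1+|m|\le\sigma Z$, and hence $|\bar h|\le Z$. The general bound $|K|\le|X|/(2\gamma)$ and the inequality $\gamma\ge\sigma^2$ give $|\hat\mu^{(j)}|+|u|\le Z/\sigma$. Multiplying by $(\sigma Z)^3\ge1$,
$$|\hat\mu^{(j)}|+|u|\le\sigma^2Z\qquad\text{off }\mathcal A. \tag{6.6}$$

By Lemma 6.2, $|m|\le\rho|\hat\mu^{(j-1)}|+c_*+\sigma Z$. So in both cases
$$|\hat\mu^{(j)}|\le\vartheta\rho\,|\hat\mu^{(j-1)}|+c_*+\sigma Z .$$
Since $\vartheta\rho<1$, we conclude that
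$$|\hat\mu^{(j)}|+|m|+|u|\le c_*+\sigma Z. \tag{6.7}$$

### 6.3. Proof of Part (i)

Let $e_j=\hat\mu^{(j)}-u^{(j)}$. Equation (6.4) can be rewritten as
$$e_j=(I-KD)(m-u)+KD\bigl(r(u)-\bar r\bigr)+K(\eta+\bar\eta). \tag{6.8}$$
By (6.1) and (6.7), $|r(u)|\le c_*\delta|m-u|+\sigma Z$. By Lemma 6.2,
$$|m-u|\le\operatorname{Lip}(\Psi)\,|e_{j-1}|+\sigma Z .$$
We use (6.5) and (6.7) on $\mathcal A$, and (6.6) on its complement, to obtain
$$|e_j|\le c_*(\kappa^2\Lambda+\delta)\,|e_{j-1}|+\sigma Z .$$
By Lemma 6.1, for small $\kappa$ and $\delta$ the factor multiplying $|e_{j-1}|$ has conditional $L^q$ norm at most $1/2$. Since $|e_0|\le\sigma Z$, it follows that $|e_j|\le\sigma Z$ for all $j$.

Consequently $|m-u|\le\sigma Z$ and $|r(u)|\le\sigma^2Z$. Using (6.8), (6.5) and (6.6) once more, for $j\ge1$,
$$|e_j|\le(\kappa^2\sigma+\sigma^2+\gamma)Z\le3\gamma Z .$$
This proves part (i). ∎

### 6.4. Proof of Part (ii)

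For positive semidefinite $Q$, let $\mathscr K(Q)=Q(Q+\gamma^2I)^{-1}$ and $\mathscr C(Q)=\gamma^2\mathscr K(Q)$. The map $\mathscr C$ is 1-Lipschitz in operator norm, because
$$\mathscr C(Q)-\mathscr C(Q')=(I-\mathscr K(Q))\,(Q-Q')\,(I-\mathscr K(Q')).$$
We compare REnKF with the Kalman filter for the sensor $u\mapsto u$, run on the actual data:
$$C_*^{(j)}=A\Sigma_*^{(j-1)}A^\top+\Xi,\qquad \Sigma_*^{(j)}=\mathscr C(C_*^{(j)}),\qquad K_*=\mathscr K(C_*^{(j)}),$$
$$\mu_*^{(j)}=(I-K_*)A\mu_*^{(j-1)}+K_*y^{(j)}.$$
It starts from $\mu_*^{(0)}=0$ and $\Sigma_*^{(0)}=\Sigma^{(0)}$. Note that $c\sigma^2I\preceq\Sigma_*^{(j)}\preceq C\sigma^2I$. Put $\Delta=\sigma+N^{-1/2}$.

**Covariances.** Here $c_*=0$, so $|u|+|\hat u_n|\le\sigma Z$. By (6.2),
$$|Y-X|+|\bar h-m|+|h(u)-u|\le\sigma^2Z .$$
Since $\gamma=\kappa\sigma$, this gives $|K-\mathscr K(\hat C)|\le\sigma Z$.

Given the past, the $\hat u_n$ are i.i.d. Gaussian with mean $A\hat\mu^{(j-1)}$ and covariance $A\hat\Sigma^{(j-1)}A^\top+\Xi$. Hence
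$$|m-A\hat\mu^{(j-1)}|\le\sigma N^{-1/2}Z,\qquad |\hat C-A\hat\Sigma^{(j-1)}A^\top-\Xi|\le\sigma^2N^{-1/2}Z .$$
Let $X_\eta$ be the anomaly matrix of the $\eta_n$. Then
$$\hat\Sigma^{(j)}=(X-KY+KX_\eta)(X-KY+KX_\eta)^\top .$$
This differs from its conditional mean $\hat C-KYX^\top$ only through $X_\eta X_\eta^\top-\gamma^2I$ and $(X-KY)X_\eta^\top$. Both matrices have norm at most $\sigma^2N^{-1/2}Z$. Therefore $|\hat\Sigma^{(j)}-\mathscr C(\hat C)|\le\sigma^2\Delta Z$, and
$$|\hat\Sigma^{(j)}-\Sigma_*^{(j)}|\le\rho^2|\hat\Sigma^{(j-1)}-\Sigma_*^{(j-1)}|+\sigma^2\Delta Z .$$
Iterating gives $|\hat C-C_*^{(j)}|\le\sigma^2\Delta Z$, and hence $|K-K_*|\le\Delta Z$.

**Means.** We have
$$\hat\mu^{(j)}-\mu_*^{(j)}=(I-K_*)(m-A\mu_*^{(j-1)})+(K-K_*)(y^{(j)}-m)+K(\bar\eta+m-\bar h).$$
The norm of the right-hand side is at most $\rho|\hat\mu^{(j-1)}-\mu_*^{(j-1)}|+\sigma\Delta Z$. Thus
$$\mathbb E|\hat\mu^{(j)}-\mu_*^{(j)}|^2\le C\sigma^2\Delta^2. \tag{6.9}$$

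**Comparison with the Bayes risk.** The error $\mu_*^{(j)}-u^{(j)}$ obeys the Kalman error recursion of the linear model, with the extra forcing $K_*(h(u)-u)$ of size $\sigma^2Z$. Since $|(I-K_*)A|\le\rho$,
$$\mathbb E|\mu_*^{(j)}-u^{(j)}|^2\le\operatorname{Tr}\Sigma_*^{(j)}+C\sigma^3 .$$

For a lower bound, apply Fact A.4 to the Gaussian path $(u^{(0)},\dots,u^{(j)})$. By (6.2),
$$\mathbb E\bigl[Dh(u^{(i)})^\top Dh(u^{(i)})\bigr]\preceq(1+C\sigma)I\qquad\text{for every }i .$$
So the matrix inverted in Fact A.4 is at most $1+C\sigma$ times the posterior precision of the path in the linear model. The last diagonal block of the inverse of that precision is $\Sigma_*^{(j)}$. Hence
$$\mathbb E|\mu^{(j)}-u^{(j)}|^2\ge\frac{\operatorname{Tr}\Sigma_*^{(j)}}{1+C\sigma}\ge c\sigma^2 .$$

Any estimator $\tilde\mu$ that depends only on the data and on independent randomness satisfies
$$\mathbb E|\tilde\mu-u^{(j)}|^2=\mathbb E|\mu^{(j)}-u^{(j)}|^2+\mathbb E|\tilde\mu-\mu^{(j)}|^2 .$$
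Taking $\tilde\mu=\mu_*^{(j)}$ gives $\mathbb E|\mu_*^{(j)}-\mu^{(j)}|^2\le C\sigma^3$. With (6.9), this yields
$$\mathbb E|\hat\mu^{(j)}-\mu^{(j)}|^2\le C\sigma^2(\sigma+1/N).$$
Taking $\tilde\mu=\hat\mu^{(j)}$ and using the lower bound $c\sigma^2$ on the Bayes risk proves part (ii). ∎

## 7. Conclusions

Gaussian resampling does more than decouple the particles. It ties the tails of the ensemble to its covariance, and with superlinear observations this can determine whether the filter keeps using the data. Without it, the gain that suits the bulk of the ensemble is unstable in the tails, and a large ensemble ends up sampling the invariant law of the signal. With it, the same analysis step is accurate for all times on the class of models in Theorem 3.5.

Three questions remain. The first is to quantify the ensemble size and horizon at which the standard filter fails, and so to decide when the effect is visible in practice. The second is to extend Theorem 3.5 to partial observations, with constants that depend on an effective dimension. The third is to determine which observations the standard filter retains when only some components of the sensor are superlinear.

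## Appendix A. Background Results

**Fact A.1 (Geometric ergodicity, [19, Chapter 15]).** Let $\Psi$ be continuous with $|\Psi(x)|\le\rho|x|+b$ and $\rho<1$, and let $\Xi\succ0$. The kernel $P(x,\cdot)=\mathcal N(\Psi(x),\Xi)$ has a unique invariant law $\pi$, which has a finite second moment. For some $r<1$,
$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\le Cr^n(1+|x|^2).$$
Here $1+|x|^2$ is a drift function, and balls are small sets because the transition density is positive and continuous.

**Fact A.2 (Gaussian concentration, [25, Theorem 5.2.2]).** If $F$ is an $\ell$-Lipschitz real function of a standard Gaussian vector and $q\ge2$, then $\|F\|_q\le\|F\|_2+C\sqrt q\,\ell$, with $C$ universal.

**Fact A.3 (Inverse Wishart diagonal, [20, Theorem 3.2.12]).** If $\mathcal W$ is a $d\times d$ standard Wishart matrix with $n\ge d$ degrees of freedom, then $1/(\mathcal W^{-1})_{ii}\sim\chi^2_{n-d+1}$.

**Fact A.4 (Van Trees inequality, [11, 24]).** Let $x\sim\mathcal N(0,Q)$ with $Q\succ0$, and let $y=\mathcal H(x)+\eta$ with independent $\eta\sim\mathcal N(0,\gamma^2I)$. Suppose that $\mathcal H$ is $C^1$ with polynomially bounded derivative. Then every square-integrable estimator $\tilde x(y)$ satisfies
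$$\mathbb E\bigl[(\tilde x-x)(\tilde x-x)^\top\bigr]\succeq\Bigl(Q^{-1}+\gamma^{-2}\,\mathbb E\bigl[D\mathcal H(x)^\top D\mathcal H(x)\bigr]\Bigr)^{-1}.$$
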